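# Sharp Thresholds for Nonnegative Inverse Eigenvalue Problems with Random Partial Eigendata

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when an $n$-by-$n$ nonnegative matrix can have $p\sim\alpha n$ prescribed eigenpairs, $0<\alpha<1$, if its Perron vector is the all-ones vector and the prescribed eigenvectors form a uniformly random orthonormal system orthogonal to it. For bounded prescribed eigenvalues we find the least feasible Perron root up to $o(\sqrt n)$, in both the symmetric and the nonsymmetric problem. We also treat eigendata taken from a random graph $\mathcal G(n,1/2)$. There is an explicit constant $\alpha_*\approx0.216$ such that, with high probability, the $\alpha n$ eigenpairs of largest modulus determine the adjacency matrix among symmetric matrices with entries in $[0,1]$ if $\alpha>\alpha_*$, and do not if $\alpha<\alpha_*$. All results concern exact solutions.

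**Keywords.** Nonnegative matrix, inverse problem, partial eigendata, phase transition, random matrix.

**AMS subject classifications.** 15A29, 15B48, 60B20, 65F18

## 1 Introduction

An inverse eigenvalue problem asks for a structured matrix that reproduces given spectral data [6]. Entrywise nonnegativity is the structure of Markov chains and weighted graphs. Most work on it prescribes the whole spectrum and leaves the eigenvectors free; see [12] and, for recent progress, [21]. Measurements, however, supply some eigenvalues together with their eigenvectors.

Bai, Serra-Capizzano and Zhao [4] therefore studied the system $AX=X\Lambda$, $A\ge0$. They characterized its solvability when the sign constraint is dropped, and gave a Newton-type method to search for a nonnegative solution. Two basic questions remain. How much eigendata can a nonnegative matrix accommodate, and how much is needed to determine it? For graph Laplacians, a heuristic dimension count for the second question appears in [3].

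For the first question we take the Perron vector to be the all-ones vector $\mathbf 1$.

**NIEP.** Given $\rho\ge0$, $\Lambda\in\mathbb R^{p\times p}$ and $X\in\mathbb R^{n\times p}$ with $X^TX=I$ and $X^T\mathbf 1=0$, find $A\ge0$ such that $A\mathbf 1=\rho\mathbf 1$ and $AX=X\Lambda$.

**SNIEP.** For symmetric $\Lambda$, find a symmetric solution of the NIEP.

In this paper we locate the boundary of solvability of both problems when $X$ is uniformly random, $\Lambda$ is bounded and $p/n\to\alpha\in(0,1)$ (Theorem 2.1). We answer the second question for the adjacency matrix of $\mathcal G(n,1/2)$, under the constraints $0\le A_{ij}\le1$ (Theorem 4.2). To our knowledge these are the first sharp thresholds for these problems.

Phase transitions of convex programs are well understood when the constraint subspace is uniformly random or has independent coefficients [2, 8, 10, 19, 22]. They are also understood for many structured constraints acting on an independent random signal [9]. The NIEP splits into rows and is close to that setting. The SNIEP is not. Its order $n^2$ equations and their right-hand sides are all generated by the one matrix $X$. This dependence can change the answer: for the random graph, a uniformly random subspace of the same dimension would give the threshold $0.293$ instead of $0.216$.

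Exact thresholds for another structured program, ellipsoid fitting, were found recently [7, 14, 17]. The closest method is that of de la Cerda, Potechin, Tulsiani and Xu [7], which builds on work of Potechin and Xu. They iterate a spectral positive part and analyze the result with graph matrices [1]. We iterate an entrywise positive part, in a Gaussian space built from two-terminal graphs, in analogy with the trees of Jones and Pesenti [13]. The iteration has the form of orthogonal approximate message passing [16], and its convergence proof follows Bolthausen [5]. To obtain exact solutions we prove two correction lemmas. One combines truncation as in [15] with fresh randomness at each step as in [11].

We use the following notation. We put $J=\mathbf 1\mathbf 1^T$ and $\Pi=I-J/n$. The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $L^2$ norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_{\max}$ are entrywise norms. Matrices carry the Frobenius inner product. The $i$th row of $M$ is $M_i$, and $\|M\|_{\rm row}=\max_i\|M_i\|$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. Constants $C,c>0$ do not depend on $n$.

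Section 2 states the solvability theorem, and Section 3 proves its symmetric case. Section 4 treats the nonsymmetric case and the random graph. Section 5 lists numerical values.

## 2 Solvability and the Least Perron Root

The matrix $X\Lambda X^T+\rho J/n$ is a solution for large $\rho$, and adding a positive multiple of $J$ to a solution increases $\rho$. So the NIEP and the SNIEP are solvable exactly when $\rho$ is at least some number $\rho_N(\Lambda)$ or $\rho_S(\Lambda)$, respectively. For fixed $X$, both numbers are subadditive and positively homogeneous in $\Lambda$.

Let $\zeta$ be standard normal. For $0<\delta<1$ define $t$ by $\mathbb P(\zeta>t)=\delta$, and put
$$\gamma_+=\mathbb E(\zeta-t)_+,\qquad \gamma_-=\mathbb E(t-\zeta)_+=\gamma_++t,\qquad \kappa(\delta)=\sqrt{\frac{(1-\delta)\gamma_+}{\delta\gamma_-}}.$$
Thus $\kappa(\delta)^2=\mathbb E[\zeta-t\mid\zeta>t]\,/\,\mathbb E[t-\zeta\mid\zeta<t]$. The function $\kappa$ is continuous and $\kappa(1/2)=1$. It is strictly increasing, by strict log-concavity of the normal density. Define also
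$$d(\Lambda)^2=\begin{cases}\|\Lambda\|_F^2-(\operatorname{tr}\Lambda)^2/p,&\operatorname{tr}\Lambda\ge0,\\ \|\Lambda\|_F^2+(\operatorname{tr}\Lambda)^2/(n-p),&\operatorname{tr}\Lambda<0.\end{cases}$$

**Theorem 2.1** *Let $p/n\to\alpha\in(0,1)$. Let $X$ be uniformly distributed among the $n\times p$ matrices with orthonormal columns orthogonal to $\mathbf 1$. Let $\Lambda\in\mathbb R^{p\times p}$ be deterministic with $\|\Lambda\|\le1$, and fix $\varepsilon>0$.*

*(a) If $\Lambda$ is symmetric, then w.o.p.*
$$\big|\rho_S(\Lambda)-\kappa(2\alpha-\alpha^2)\,d(\Lambda)\big|\le\varepsilon\sqrt n .$$

*(b) For arbitrary $\Lambda$, w.o.p.*
$$\big|\rho_N(\Lambda)-\kappa(\alpha)\,d(\Lambda)\big|\le\varepsilon\sqrt n .$$

**Remark 2.2** Part (b) allows the $2\times2$ blocks that encode complex eigenvalues in [4]. A lower bound $A_{ij}\ge\underline a$ on all entries adds $n\underline a$ to the least Perron root. By scaling, the theorem applies to stochastic matrices with $\|\Lambda\|=O(n^{-1/2})$.

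**Example 2.3** Let $\rho=1$ and $p$ be even, and prescribe each of the eigenvalues $\pm p^{-1/2}$ with multiplicity $p/2$. Then $d(\Lambda)=1$. W.o.p. a stochastic solution exists if $\alpha<1/2$, and none exists if $\alpha>1/2$. For symmetric stochastic solutions the transition is at $\alpha=1-1/\sqrt2$.

## 3 The Symmetric Problem with Random Partial Eigendata

We solve the complementarity conditions of the problem in a limit space, transfer the solution to matrices, and remove the remaining error. Sections 3.1–3.3 are written in the generality needed for Section 4.

### 3.1 Preliminaries

Let $g_{ij}=g_{ji}$, $i<j$, be independent copies of a variable $g$ that is either standard normal (the *Gaussian model*) or a uniform sign (the *sign model*). Let $G$ have entries $g_{ij}/\sqrt n$ and zero diagonal. Let $h_0=1$, $h_1(x)=x,\dots$ be the orthonormal polynomials of $g$. In the sign model only $h_0$ and $h_1$ occur. We use three standard facts [18, 20].

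- **(F1)** A polynomial $Y$ of degree $k$ in independent standard normals or signs satisfies $\|Y\|_{L^q}\le(q-1)^{k/2}\|Y\|_{L^2}$ for $q\ge2$.
- **(F2)** For each $\varepsilon>0$, w.o.p. $\|G\|\le2+\varepsilon$.
- **(F3)** An $L$-Lipschitz function of independent standard normals deviates from its mean or median by more than $xL$ with probability at most $Ce^{-cx^2}$. The same holds for convex $L$-Lipschitz functions of independent signs.

We write $Y=O_*(a_n)$ if $\|Y\|_{L^q}=O(a_n)$ for every finite $q$. Then w.o.p. $|Y|\le n^ca_n$, for every $c>0$.

A *diagram* $H$ is a finite simple graph with an ordered pair of distinct terminals, in which every vertex lies on a path between the terminals. Each edge $xy$ has a label $k_{xy}\ge1$, equal to $1$ in the sign model. Isomorphisms preserve labels and each terminal. If $H$ has $v(H)$ inner vertices, we put, for $i\ne j$,
$$m_H(i,j)=n^{-v(H)/2}\sum_\pi\prod_{xy}h_{k_{xy}}(g_{\pi(x)\pi(y)}).$$
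Here $\pi$ runs over the injections of the vertices into $\{1,\dots,n\}$ that send the terminals to $i,j$. The matrix $M_H$ has entries $m_H(i,j)/\sqrt n$ and zero diagonal.

We write $H^T$ for $H$ with its terminals exchanged, $HH'$ for series composition, and $H\parallel H'$ for parallel composition. The single edge with label $1$ is $e$, so $M_e=G$. A diagram is *prime* if it is not a series composition. Cutting at the cut vertices gives a unique factorization into primes.

A *strand* is a diagram whose terminals are nonadjacent and whose inner vertices induce a connected graph. Every diagram is uniquely a parallel composition of strands and at most one edge. **Every series composition is a strand, and every parallel composition of two or more pieces is prime.** The construction in Section 3.2 rests on these two observations.

**Lemma 3.1** *(a) If $K$ is a strand that occurs $r$ times among the strands of $H$, then*
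$$m_Km_H=m_{K\parallel H}+r\,|\mathrm{Aut}K|\,m_{H-K}+O_*(n^{-1/2}).$$
*Here $H-K$ has one copy of $K$ removed, and $m_{H-K}=1$ if no edge is left.*

*(b) We have*
$$M_HM_{H'}=\sum|\mathrm{Aut}K|\,M_{H_1H_2}+E,\qquad\|E\|_F=O_*(1).$$
*The sum is over the factorizations $H=H_1K$, $H'=K^TH_2$. Any factor may be a single vertex, whose matrix is $I$.*

*(c) $\sum_{j\ne i}m_H(i,j)=O_*(\sqrt n)$, and $\|M_H\|=O_*(n^c)$ for every $c>0$.*

**Proof:** Expand a product as a sum over pairs of injections, and group the pairs according to which vertices coincide. On a doubled edge, expand $h_kh_l$ in the orthonormal basis. The term $h_0$, which deletes the edge, occurs only if $k=l$, and then with coefficient $1$.

We obtain finitely many sums, each over the injective placements of the $f$ free vertices of a labelled graph. Let $\mathcal I$ be the set of isolated free vertices, and $w=|\mathcal I|$. The sum is $(1+O(1/n))n^w$ times the sum for the graph without $\mathcal I$. The terms of the latter are orthonormal, apart from a bounded number of repetitions. By (F1) the sum is $O_*(n^{(f+w)/2})$. Note that a vertex of $\mathcal I$ is common to both factors, and so are all its neighbours and incident edges.

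(a) A term with $a$ common inner vertices is $O_*(n^{(w-a)/2})$, and $w\le a$. The case $a=0$ gives $m_{K\parallel H}$. If $w=a>0$, then $\mathcal I$ is closed under adjacency among the inner vertices of both factors. So $K$ is identified with a whole strand of $H$, which can be done in $r|\mathrm{Aut}K|$ ways.

(b) Let $l$ be the summation index of the matrix product, and let $i\ne j$. Suppose that $a$ vertices besides $l$ are common; these may include $i$ or $j$. The contribution to $\sqrt n(M_HM_{H'})_{ij}$ is $O_*(n^{(w-a)/2})$. If $\mathcal I$ is empty, only $a=0$ matters, and it gives $m_{HH'}$.

Otherwise follow a path in $H$ from a vertex of $\mathcal I$ to $i$ that meets $l$ at most at its start. Its first vertex $x$ outside $\mathcal I$ is common, and $x\ne l$. Hence $w\le a$. In case of equality, the common vertices are exactly $\mathcal I\cup\{x\}$, and $l\in\mathcal I$. Then $x$ separates $\mathcal I$ from the rest of both factors. The graph $K$ on $\mathcal I\cup\{x\}$ thus gives $H=H_1K$ and $H'=K^TH_2$. Each such factorization arises $|\mathrm{Aut}K|$ times. So $E_{ij}=O_*(1/n)$.

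For $i=j$, a term with $a$ common inner vertices contributes $O_*(n^{(w-a-1)/2})$ to $(M_HM_{H'})_{ii}$, and $w\le a+1$. Each factor stays connected when $i$ is deleted, so equality forces $H'\cong H^T$ with all edges matched. This gives the multiple of $I$, and $E_{ii}=O_*(n^{-1/2})$.

(c) The first claim is the count above with $w=0$. The second holds for $c=1/2$, by the Frobenius norm. If it holds for some $c$ and all diagrams, then (b) with $H'=H^T$ proves it for $c/2$. $\square$

We now define the limit space. Take $g$ together with independent standard normals $\xi_K$, one for each isomorphism class of strands. Suppose that $H$ has $r_K$ strands of class $K$, and an edge with label $k$ between the terminals ($k=0$ if there is none). We identify $H$ with the random variable
$$h_k(g)\prod_K|\mathrm{Aut}K|^{r_K/2}\,\mathrm{He}_{r_K}(\xi_K),$$
where $\mathrm{He}_r$ is the monic Hermite polynomial. The diagrams and the constant $1$ form an orthogonal basis of $L^2$, and $\|H\|^2=|\mathrm{Aut}H|$. A variable is *symmetric* if it is invariant under $\xi_K\mapsto\xi_{K^T}$.

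For a polynomial $F$ in these variables, let $[F]$ be the matrix with zero diagonal and
$$[F]_{ij}=n^{-1/2}F\big(g_{ij},\,(m_K(i,j)/|\mathrm{Aut}K|^{1/2})_K\big).$$
Thus $[g]=G$ and $[1]=(J-I)/\sqrt n$, and $[F]$ is symmetric if $F$ is. Lemma 3.1(a) is the Hermite recurrence, so $[H]-M_H$ has entries $O_*(1/n)$. Expanding $FF'$ in diagrams and using Lemma 3.1(c), we get
$$\langle[F]_i,[F']_i\rangle=\mathbb E FF'+O_*(n^{-1/2}).\tag{1}$$

Let $\mu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials satisfy $\phi_0=1$, $\phi_1=x$ and $x\phi_k=\phi_{k+1}+\phi_{k-1}$. Put $G_0=\Pi G\Pi+3J/n$. From now on $\tilde G$ is a symmetric random matrix such that
$$\|\tilde G-G_0\|\le n^{-1/3}\quad\text{w.o.p.}\tag{2}$$
In particular, w.o.p. $\|\tilde G\|\le4$. We write $M\simeq M'$ if w.o.p. $\|M-M'\|_{\rm row}\le n^{-1/5}$.

**Lemma 3.2** *Let $M$ be a fixed noncommutative polynomial in $\tilde G$ and matrices $[F]$ with $\mathbb EF=0$. Then w.o.p. all diagonal entries of $M$ lie within $o(1)$ of one constant. Moreover,*
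$$\phi_k(\tilde G)\simeq[e^k]\quad(k\ge1),\qquad\phi_k(\tilde G)\,[H]\,\phi_l(\tilde G)\simeq[e^kHe^l]\quad(k,l\ge0,\ H\ne e\text{ prime}).$$

**Proof:** By Lemma 3.1(c), replacing $\tilde G$ with $G_0$ changes $M$ by at most $n^{-1/4}$ in spectral norm, w.o.p. Since $\|G_0-G\|_F\le C(1+\|G\|)$, Lemma 3.1 then gives
$$M=aI+[F]+E,\qquad\|E\|_F=O_*(n^c)\ \text{ for all }c>0,\tag{3}$$
where $a$ and $F$ are computed by the rule in Lemma 3.1(b). The entries of $E$ are polynomials of bounded degree, and the law of $E$ is invariant under relabelling of $\{1,\dots,n\}$. Hence $\mathbb E\|E_i\|^2=O(n^{2c-1})$, and (F1) gives $\|E\|_{\rm row}\le n^{-1/3}$ w.o.p.

For paths the rule is the recurrence of the $\phi_k$. For a prime $H\ne e$ next to a path, only the one-vertex $K$ occurs. $\square$

In particular, the diagonal entries of $q(\tilde G)$ approach $\int q\,d\mu$ for each polynomial $q$, and the semicircle law for $\tilde G$ holds w.o.p.

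### 3.2 A Fixed-Point Method

Fix an interval $U\subset[-2,2]$ with $\mu(U)=1-\alpha$, and write $1_U=\sum c_k\phi_k$. Then $c_0=\sum c_k^2=1-\alpha$. Let $\mathcal W$ be the closed span of the primes other than $e$. On these primes define
$$\begin{aligned}&\text{symmetric case:}&&\hat{\mathcal Q}H=\textstyle\sum_{k,l\ge0}c_kc_l\,e^kHe^l,&&\delta=2\alpha-\alpha^2;\\ &\text{nonsymmetric case:}&&\hat{\mathcal Q}H=\textstyle\sum_{l\ge0}c_l\,He^l,&&\delta=\alpha.\end{aligned}$$
Put $\kappa=\kappa(\delta)$ and $\mathcal LW=\hat{\mathcal Q}W-(1-\delta)W$.

By unique factorization the diagrams $e^kHe^l$ are distinct, and $\|e^kHe^l\|=\|H\|$. They are strands unless $k=l=0$, and that term is removed in $\mathcal L$. So $\mathcal LW$ lies in the closed span of the $\xi_K$, is orthogonal to all $e^k$, and satisfies
$$\langle\mathcal LW,\mathcal LW'\rangle=\delta(1-\delta)\langle W,W'\rangle\qquad(W,W'\in\mathcal W).\tag{4}$$

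Put $s=1$ in the Gaussian model and $s=g$ in the sign model. Fix a bounded piecewise continuous function $b$ on $[-4,4]$ with $\int b\,d\mu=0$ and $\int b^2d\mu=1$. In the sign model assume also $\int xb\,d\mu=0$. Let $\hat b=\sum_{k\ge1}\langle b,\phi_k\rangle e^k$.

**Proposition 3.3** *There are $W,W'\in\mathcal W$ such that*
$$F=\kappa s+\hat b+\hat{\mathcal Q}W,\qquad F'=\kappa^{-1}s-\hat b+W'-\hat{\mathcal Q}W'$$
*satisfy $sF\ge0$, $sF'\ge0$ and $FF'=0$. In the symmetric case all these variables are symmetric.*

**Proof:** Let $w(z)=(z-t)_+-\gamma_+-\delta z$ and $\theta=\sqrt{\gamma_+\gamma_-/(\delta(1-\delta))}$. The orthonormal Hermite coefficients $w_k$ of $w$ vanish for $k=0,1$. Since $\mathbb E(\zeta-t)_+^2=\delta-t\gamma_+$, we have
$$\sum w_k^2=\delta(1-\delta)(1-\theta^2),\qquad\sum kw_k^2=\mathbb Ew'(\zeta)^2=\delta(1-\delta).\tag{5}$$

Let $\mathcal R$ be the closed span of the $\xi_K$, together with $g$ in the Gaussian model. Its elements are jointly Gaussian, and it contains $\hat b$. For a unit vector $R\in\mathcal R$, the expansion of $s\,w(sR)$ has only terms of Gaussian degree at least two. These are parallel compositions, or edges with label at least two. Hence $s\,w(sR)\in\mathcal W$, and we may define
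$$\Psi(R)=\theta\hat b+\frac{\mathcal L(s\,w(sR))}{\delta(1-\delta)}\in\mathcal R .$$
By (4), unit vectors $R,R'\in\mathcal R$ satisfy $\langle\Psi(R),\Psi(R')\rangle=\psi(\langle R,R'\rangle)$, where
$$\psi(r)=\theta^2+\frac1{\delta(1-\delta)}\sum_{k\ge2}w_k^2r^k.$$
By (5), $\psi(1)=\psi'(1)=1$, so $\Psi$ preserves unit vectors. As $\psi$ is increasing and strictly convex on $[0,1]$, we have $r<\psi(r)<1$ on $[0,1)$.

Put $R_0=\hat b$ and $R_{k+1}=\Psi(R_k)$. For every $j\ge1$ we have $\langle R_0,R_j\rangle=\theta$, and hence $\langle R_k,R_{k+j}\rangle=\psi^{\circ k}(\theta)\to1$. So $R_k$ converges to a fixed point $R$. It is symmetric in the symmetric case, because every $R_k$ is. With $V=s\,w(sR)$, the equation $R=\Psi(R)$ gives
$$s(sR-t)_+=\gamma_+s+\delta R+V=\gamma_+s+\delta\theta\hat b+\frac{\hat{\mathcal Q}V}{1-\delta},$$
$$s(t-sR)_+=\gamma_-s-(1-\delta)R+V=\gamma_-s-(1-\delta)\theta\hat b+\frac{V-\hat{\mathcal Q}V}{\delta}.$$
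Divide these by $\delta\theta$ and $(1-\delta)\theta$, and note that $\gamma_+/(\delta\theta)=\kappa$ and $\gamma_-/((1-\delta)\theta)=1/\kappa$. $\square$

### 3.3 Approximate Solutions

Write $\tilde G=\sum\lambda_kv_kv_k^T$, and let $y$ be bounded and piecewise continuous on $[-4,4]$. A matrix $Y=\sum y_kv_kv_k^T$ is *of type $y$* if w.o.p. $\|Y\|\le C$, and there is a finite set $\Sigma$ such that, for each $\varepsilon>0$, w.o.p. $y_k=y(\lambda_k)$ whenever $\operatorname{dist}(\lambda_k,\Sigma)\ge\varepsilon$.

For such $Y$, the Weierstrass theorem gives polynomials $q$ and $\chi$, with $|q|\le C$ on $[-4,4]$ and with $q-y$ and $\chi$ arbitrarily small in $L^2(\mu)$, such that w.o.p.
$$(Y-q(\tilde G))^2\preceq\chi(\tilde G).\tag{6}$$

Let $Q$ be an orthogonal projection of type $1_U$, and let $B$ be of type $b$. Put $\mathcal Q(M)=QMQ$ in the symmetric case and $\mathcal Q(M)=MQ$ in the nonsymmetric case.

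**Proposition 3.4** *For each $\varepsilon>0$ there are matrices $N,N',Z,Z'$, symmetric in the symmetric case, for which the following hold w.o.p.*

*(a) $N$ and $N'$ have zero diagonal, $[s]_{ij}N_{ij}\ge0$ and $[s]_{ij}N'_{ij}\ge0$.*

*(b) The errors*
$$E=N-\kappa[s]-B-\mathcal Q(Z),\qquad E'=N'-\kappa^{-1}[s]+B-Z'+\mathcal Q(Z')$$
*satisfy $\|E\|_{\rm row},\|E'\|_{\rm row}\le\varepsilon$. In the Gaussian model, $\|E\|\le n^{1/20}$.*

*(c) For all $i$, $|\langle N_i,N_i'\rangle|\le\varepsilon$ and $|\langle N_i',[s]_i\rangle-\kappa^{-1}|\le\varepsilon$. The row norms of $N,N'$ are bounded independently of $\varepsilon$.*

**Proof:** Call $M$ *$\varepsilon$-close* to $F\in L^2$ if some polynomial $F_0$ satisfies $\|F-F_0\|\le\varepsilon$ and, w.o.p., $\|M-[F_0]\|_{\rm row}\le\varepsilon$. Closeness passes to linear combinations. By (1), a matrix that is $\varepsilon$-close to $0$ has row norms at most $3\varepsilon$. By (6) and Lemma 3.2, $B$ is $\varepsilon$-close to $\hat b$ for every $\varepsilon$.

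We claim that for $W\in\mathcal W$ and $\varepsilon>0$ there is a matrix $Z$ of bounded spectral norm such that $Z$ is $\varepsilon$-close to $W$ and $\mathcal Q(Z)$ is $\varepsilon$-close to $\hat{\mathcal Q}W$. We may assume that $W$ is a finite combination of primes, symmetric if the given $W$ is.

Let $V=[W]$, and obtain $Z$ from $V$ by deleting the singular values above a constant $\omega$. Then
$$(V-Z)(V-Z)^T\preceq\omega^{-2}(VV^T)^2.$$
Let $\tau$ be the normalized trace. By Lemma 3.2, w.o.p. the diagonal entries of $(VV^T)^2$ are at most a constant $C_W$. So $\|V-Z\|^2_{\rm row}\le C_W\omega^{-2}$. Choose $q,\chi$ for $Q$ as in (6), and use the same letters for their values at $\tilde G$. In the symmetric case,
$$QZQ-qVq=(Q-q)ZQ+q(Z-V)Q+qV(Q-q).$$
By Lemma 3.2, the squared row norms of these three terms are, up to $o(1)$, at most
$$\omega^2\tau(\chi),\qquad\omega^{-2}\tau\big(q(VV^T)^2q\big)\le CC_W\omega^{-2},\qquad\tau(qV\chi V^Tq)\le C\sqrt{C_W\tau(\chi^2)}.$$
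Choose $\omega$ large and then $\chi$ small.

Next, $qVq\simeq[\sum\langle q,\phi_k\rangle\langle q,\phi_l\rangle e^kWe^l]$. The variables $e^kWe^l$ are orthogonal and have norm $\|W\|$. So this polynomial tends to $\hat{\mathcal Q}W$ as $q\to1_U$ in $L^2(\mu)$. In the nonsymmetric case, omit the left factors $Q$ and $q$. This proves the claim.

Apply the claim to $W,W'$ from Proposition 3.3 to obtain $Z,Z'$. Polynomials are dense in $L^4$, so $sF$ and $sF'$ are $L^2$-limits of squares of polynomials. Hence $F,F'$ can be approximated by polynomials $F_0,F_0'$ with $sF_0,sF_0'\ge0$ everywhere. Symmetrize them in the symmetric case. Since $\mathbb EsF=\kappa$ and $\mathbb EsF'=1/\kappa$, we may rescale so that $\mathbb EsF_0=\kappa$ and $\mathbb EsF_0'=1/\kappa$.

Put $N=[F_0]$ and $N'=[F_0']$. Then (a) holds. For fine enough approximations, (1) gives (c), and Proposition 3.3 shows that $E,E'$ are $\varepsilon/3$-close to $0$. In the Gaussian model $F_0-\kappa$ has mean zero, so Lemma 3.1(c) bounds $\|E\|$. $\square$

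### 3.4 Exact Solutions

**Lemma 3.5** *For each $\varepsilon>0$ there is $\eta>0$ such that w.o.p. $\big|\|Qv\|^2-(1-\alpha)\big|\le\varepsilon$ for all unit vectors $v$ with at most $\eta n$ nonzero entries.*

**Proof:** The functions $r_z(x)=1/(z-x)$, $z\ge5$, span a dense subspace of $C[-4,4]$. So there are finite combinations $y^\pm$ of them, with $\mu$-integrals arbitrarily near $1-\alpha$, such that w.o.p. $y^-(\tilde G)\preceq Q\preceq y^+(\tilde G)$. By (2), it suffices to show that $v^Tr_z(G_0)v$ is uniformly near $\int r_z\,d\mu$ for each fixed $z$.

First fix a unit vector $v\perp\mathbf 1$. For $k\ge1$ write $\phi_k(G_0)=M_{e^k}+E$, with $E$ as in (3). The entries of $M_{e^k}$ above the diagonal are orthogonal in $L^2$, so $\mathbb E(v^TM_{e^k}v)^2=O(1/n)$. Since $\mathbb EE^TE$ is a combination of $I$ and $J$, we have $\mathbb E\|Ev\|^2\le\mathbb E\|E\|_F^2/(n-1)\to0$. By polynomial approximation, $v^Tr_z(G_0)v\to\int r_z\,d\mu$ in probability, uniformly in $v$.

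As a function of $G$, this quantity is convex and $1$-Lipschitz on the convex set $\|G\|\le3$. Extend it to a convex $1$-Lipschitz function of all $G$. By (F3), the extension deviates from $\int r_z\,d\mu$ by more than $\varepsilon$ with probability at most $Ce^{-cn}$, where $c$ does not depend on $\eta$.

The sparse unit vectors have an $\varepsilon$-net of size at most $\binom n{\lfloor\eta n\rfloor}(3/\varepsilon)^{\eta n}$, and they satisfy $\|v-\Pi v\|\le\sqrt\eta$. For small $\eta$, a union bound over the vectors $\Pi v/\|\Pi v\|$ from the net completes the proof. $\square$

Deleting the $\lfloor\eta n\rfloor$ entries of largest modulus from a vector $v$ leaves a vector of norm at most $\|v\|_1/\sqrt{\eta n}$. Hence w.o.p., for all $v$,
$$\|v\|\le C\big(\|Pv\|+\|v\|_1/\sqrt n\big)\qquad\text{for }P=Q\text{ and for }P=I-Q.\tag{7}$$

The next lemma turns an error with small rows into one with uniformly small entries. It uses only a random subspace of small dimension.

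**Lemma 3.6** *For $0<\eta<1$ there is $C_\eta$ with the following property. Let $E$ be deterministic and symmetric, with $\|E\|_{\rm row}\le1$ and $\|E\|\le n^{1/10}$. Let $\Gamma$ be an $n\times\lfloor\eta n\rfloor$ standard Gaussian matrix. Then w.o.p., uniformly in $E$, there is a symmetric $Z$ with range contained in that of $\Pi\Gamma$ such that $\|Z-E\|_{\max}\le C_\eta/\sqrt n$.*

**Proof:** We first describe one step, for a symmetric $E$ with $\|E\|_{\rm row}\le\varepsilon$. Take two independent $n\times k$ Gaussian blocks $\Gamma_1,\Gamma_2$. Put $a=n/k$ and $\Delta_l=\Gamma_l\Gamma_l^T/k-I$. Let $Z$ be the symmetric part of $(I+\Delta_1)E(I+\Delta_2)$, and let $T=E-Z$. The range of $Z$ lies in that of $[\Gamma_1,\Gamma_2]$.

For fixed vectors $x,y$ we have $\mathbb E(x^T\Delta_ly)^2\le2\|x\|^2\|y\|^2/k$. So the entries of $\Delta_1E$ and $E\Delta_2$ have second moments at most $2\varepsilon^2/k$. Those of $\Delta_1E\Delta_2$ have second moments at most $4\|E\|_F^2/k^2$. By (F1),
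$$\|T_{ij}\|_{L^q}\le C_q\,a\varepsilon/\sqrt n.\tag{8}$$

Define $\bar T$ like $T$, but with each $\Gamma_l$ replaced by its Frobenius-nearest point in the set $\|\Gamma_l\|\le3\sqrt n$. Then $\bar T=T$ outside an event of exponentially small probability, and $\|\bar T\|\le Ca^2\varepsilon\sqrt n$. Hence (8) also holds for $\bar T$. Moreover $\bar T$ is Lipschitz in $(\Gamma_1,\Gamma_2)$ for the Frobenius norm, with constant $L=Ca^2\|E\|/\sqrt n$. Put
$$S_{ij}=\operatorname{sgn}(\bar T_{ij})\big(|\bar T_{ij}|-\sqrt{\varepsilon/n}\big)_+,\qquad E^+=S-\mathbb ES.$$
Then $\mathbb ES_{ij}^2\le(n/\varepsilon)\,\mathbb E\bar T_{ij}^4\le Ca^4\varepsilon^3/n$. Apply (F3) to the row norms of $E^+$, and to the centered variables $x^TE^+x$ for $x$ in a $1/4$-net of the sphere. We find that w.o.p.
$$\|T-E^+\|_{\max}\le\frac{\sqrt\varepsilon+Ca^2\varepsilon^{3/2}}{\sqrt n},\qquad\|E^+\|_{\rm row}\le Ca^2\varepsilon^{3/2}+L\log n,\qquad\|E^+\|\le Ca^2\|E\|.\tag{9}$$

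Now iterate, with $E^{(1)}=\varepsilon_1E$ and $E^{(j+1)}=(E^{(j)})^+$. Step $j$ uses two fresh blocks of $\Gamma$, of width $\lfloor2^{-j-1}\eta n\rfloor$, so that $a_j\le2^{j+2}/\eta$. Put $\varepsilon_{j+1}=\varepsilon_j^{5/4}$. Choose $\varepsilon_1=\varepsilon_1(\eta)\le1/2$ so that $C(2^{j+2}/\eta)^2\varepsilon_j^{1/4}\le1/2$ for all $j$.

We continue while $\varepsilon_j\ge n^{-1/10}$, which takes $O(\log\log n)$ steps. Throughout, $\|E^{(j)}\|\le n^{1/10+o(1)}$, so $L\log n\le n^{-1/3}\le\varepsilon_{j+1}/2$. Thus (9) gives $\|E^{(j)}\|_{\rm row}\le\varepsilon_j$ by induction. Once $\varepsilon_j<n^{-1/10}$, we make a last step, in which (8) gives $\|T\|_{\max}\le n^{-1/2}$ w.o.p. Telescoping,
$$\Big\|\varepsilon_1E-\sum_jZ^{(j)}\Big\|_{\max}\le\Big(1+2\sum_j\sqrt{\varepsilon_j}\Big)\Big/\sqrt n .$$
Take $Z=\varepsilon_1^{-1}\Pi\big(\sum_jZ^{(j)}\big)\Pi$. The map $M\mapsto\Pi M\Pi$ increases $\|\cdot\|_{\max}$ by a factor of at most $4$. Also $\|\Pi E\Pi-E\|_{\max}\le3/\sqrt n$, because the row means of $E$ have modulus at most $1/\sqrt n$. $\square$

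### 3.5 Proof of Theorem 2.1(a)

By the invariance of the law of $X$, we may take $\Lambda$ diagonal. In Steps 1–3 its entries lie in a fixed finite set with at least two elements. Passing to subsequences, we assume that each multiplicity divided by $n$ converges.

*Step 1: the model.* In the Gaussian model, add to $G$ a diagonal matrix $D_0$ with independent $N(0,2/n)$ entries. Then $\tilde G=\Pi(G+D_0)\Pi+3J/n$ satisfies (2), and its restriction to $\mathbf 1^\perp$ is orthogonally invariant. So we may take for $X$ the top $p$ eigenvectors of this restriction, with random signs. We list equal entries of $\Lambda$ consecutively.

By the semicircle law and (F2), $Q=\Pi-XX^T$ is of type $1_U$ for an interval $U$ with $\mu(U)=1-\alpha$. Likewise $X\Lambda X^T$ is of type $\ell$, a step function vanishing on $U$. Let $m=\int\ell\,d\mu$. Put
$$a=a'=m/\alpha\ \text{ if }m\ge0,\qquad a=0,\ \ a'=-m/(1-\alpha)\ \text{ if }m<0.$$
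Then $0\le a\le a'$ and $a(a'-a)=0$. The function $\ell+a'1_U-a$ has mean zero and norm $\sigma=\lim d(\Lambda)/\sqrt n$.

If $\sigma>0$, apply Proposition 3.4 with $b=(\ell+a'1_U-a)/\sigma$ and $B=(X\Lambda X^T+a'Q-aI)/\sigma$. Define
$$A^\circ=\sigma(N-E)+\Big(a+\frac{\kappa\sigma}{\sqrt n}\Big)I=\frac{\kappa\sigma}{\sqrt n}J+X\Lambda X^T+\mathcal Q(a'I+\sigma Z).$$
Then
$$A^\circ\mathbf 1=\kappa\sigma\sqrt n\,\mathbf 1,\qquad A^\circ X=X\Lambda,\qquad A^\circ+\sigma E\ge0.\tag{10}$$

*Step 2: the lower bound.* We may assume $\sigma>0$. Let $A$ be a solution with $\rho\le\kappa\sigma\sqrt n$. Since $I-Q=XX^T+J/n$ and $\|A_i\|_1=\rho$, inequality (7) gives $\|A\|_{\rm row}\le C$. Also $A=\rho J/n+X\Lambda X^T+\mathcal Q(A)$. So
$$D=A-A^\circ+\big(\kappa\sigma-\rho/\sqrt n\big)J/\sqrt n$$
satisfies $\mathcal Q(D)=D$ and $\|D\|_{\rm row}\le C$, with $C$ independent of $\varepsilon$.

Put $S=N'+\sigma^{-1}(a'-a)I\ge0$. We have $\mathcal Q(B)=\sigma^{-1}(a'-a)Q$ and $\mathcal Q([1])=-Q/\sqrt n$. Therefore $\mathcal Q\big(S-E'+I/(\kappa\sqrt n)\big)=0$. As $\mathcal Q$ is an orthogonal projection, $\langle S,D\rangle=O(\varepsilon n)$. Proposition 3.4(c) and $a(a'-a)=0$ give
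$$\langle S_i,A_i^\circ\rangle=O(\varepsilon),\qquad\langle S_i,\mathbf 1\rangle/\sqrt n=1/\kappa+O(\varepsilon).$$
Hence
$$0\le\frac1n\langle S,A\rangle=-\frac{\kappa\sigma-\rho/\sqrt n}{\kappa}+O(\varepsilon).$$
So w.o.p. $\rho_S(\Lambda)\ge(\kappa\sigma-C\varepsilon)\sqrt n$.

*Step 3: the upper bound.* We solve a slightly larger problem approximately, and give up its extra eigenvectors to remove the error. Fix a small $\eta>0$, and increase the multiplicity of every value in the finite set by $\lfloor\eta n\rfloor$. The new constants satisfy $\sigma_\eta>0$, and $\kappa_\eta\sigma_\eta\to\kappa\sigma$ as $\eta\to0$.

Construct $A^\circ$ and $E$ for the enlarged data. Apply Lemma 3.6 to $E/\varepsilon$, with $\Gamma$ independent of everything else, and call the resulting matrix $Z_0$. By (10), w.o.p.
$$A=A^\circ+\sigma_\eta\varepsilon\big(Z_0+C_\eta J/\sqrt n\big)$$
is symmetric and nonnegative. Its row sums equal $\sigma_\eta(\kappa_\eta+C_\eta\varepsilon)\sqrt n$.

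Intersect each enlarged prescribed eigenspace with $\ker\Gamma^T$. On these intersections $Z_0$ and $J$ vanish, so $A$ acts there by the prescribed eigenvalues. Almost surely they have the original dimensions. They are mutually orthogonal, and their joint law is invariant under the orthogonal group of $\mathbf 1^\perp$. They are therefore distributed like the original prescribed eigenspaces, which determine $\rho_S$. Hence w.o.p.
$$\rho_S(\Lambda)\le\sigma_\eta(\kappa_\eta+C_\eta\varepsilon)\sqrt n .$$
Choose first $\eta$ and then $\varepsilon$ small.

*Step 4: general eigenvalues.* Round the entries of $\Lambda$ to multiples of $2^{-j}$ to obtain $\Lambda_0$. Each of $\pm(\Lambda-\Lambda_0)$ can be written as
$$\sum_{j<l\le\log_2n}2^{-l}\Lambda_l+\Lambda',$$
where the $\Lambda_l$ are diagonal with entries in $\{0,\pm1\}$, and $\|\Lambda'\|\le2/n$. Step 3 gives $\rho_S(\Lambda_l)\le C\sqrt n$ w.o.p. This is uniform in $l$, since it holds for every sequence of such matrices. Also $\rho_S(\Lambda')\le2$, since $X\Lambda'X^T+2J/n\ge0$.

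By subadditivity, w.o.p. $|\rho_S(\Lambda)-\rho_S(\Lambda_0)|\le C2^{-j}\sqrt n$. Since also $|d(\Lambda)^2-d(\Lambda_0)^2|\le C2^{-j}n$, taking $j$ large completes the proof. $\square$

## 4 Extensions

### 4.1 The Nonsymmetric Case

**Proof of Theorem 2.1(b):** Let $x_i\in\mathbb R^p$ be the $i$th row of $X$, and put
$$\rho_X(y)=\min\{\mathbf 1^Tv:\ v\ge0,\ X^Tv=y\}.$$
Then $\rho_N(\Lambda)=\max_i\rho_X(\Lambda^Tx_i)$, and $\rho_X$ is subadditive.

By (7), $\|v\|\le C\|v\|_1/\sqrt n$ on $\ker Q$. By duality, for each $y$ there is $z$ in the range of $Q$ with $\|Xy-z\|_{\max}\le C\|y\|/\sqrt n$. Adding a multiple of $\mathbf 1$ to $Xy-z$ gives $\rho_X(y)\le C\sqrt n\|y\|$. Thus w.o.p., for all $y,y'$,
$$|\rho_X(y)-\rho_X(y')|\le C\sqrt n\,\|y-y'\|.\tag{11}$$

First let $\Lambda$ be diagonal with finitely many values, as in Step 1, and use the nonsymmetric case of Proposition 3.4. We claim that w.o.p.
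$$|\rho_X(\Lambda x_i)-\kappa\sigma\sqrt n|\le C\varepsilon\sqrt n\quad\text{for all }i.\tag{12}$$
For $\sigma>0$, the upper bound follows from (10) and (11), applied to the rows of $A^\circ+\sigma E$. The lower bound is Step 2, which holds row by row because $\mathcal Q(M)=MQ$ acts on each row separately. For $\sigma=0$, the matrix $X(\Lambda-aI)X^T$ is of type $0$, so (6) gives $\|\Lambda x_i-ax_i\|\le\varepsilon$. Since $\rho_X(ax_i)\le a$, (12) follows from (11).

Now let $\Lambda$ be arbitrary. Along a subsequence, $\operatorname{tr}\Lambda/p\to m_1$ and $\|\Lambda\|_F^2/p\to m_1^2+m_2^2$ for some real $m_1,m_2$. Let $\Lambda_0$ be diagonal, with the entries $m_1\pm m_2$ in asymptotically equal numbers. Then $d(\Lambda_0)=d(\Lambda)+o(\sqrt n)$.

Fix $i$. We have $\|x_i\|\le1$, and $u=x_i/\|x_i\|$ is uniform on the sphere. By concentration on the sphere, w.o.p.
$$u^T\Lambda u=m_1+o(1),\qquad\|\Lambda^Tu\|^2=m_1^2+m_2^2+o(1),$$
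and the same holds for $\Lambda_0$. So there is an orthogonal matrix $O$, depending only on $x_i$, with $Ox_i=x_i$ and, w.o.p., $\|O\Lambda^Tx_i-\Lambda_0x_i\|=o(1)$.

The matrix $X'=XO^T$ has the same law as $X$ and the same $i$th row. Moreover $\rho_X(\Lambda^Tx_i)=\rho_{X'}(O\Lambda^Tx_i)$. Apply (11) and (12) to $X'$ and $\Lambda_0$, and take a union bound over $i$. $\square$

### 4.2 The Case of a Random Graph

The large numerical examples in [4] prescribe leading eigenpairs of a random nonnegative matrix. We now take data of this kind from the adjacency matrix $\hat A$ of $\mathcal G(n,1/2)$. No independent randomness is available, so we need a substitute for Lemma 3.6.

**Lemma 4.1** *Let $Q$ be as in Section 3.3, with $\alpha<1/2$. Then w.o.p., for every symmetric $E$ there is a symmetric $Z=QZQ$ with $\|Z-E\|_{\max}\le C\|E\|_{\rm row}/\sqrt n$.*

**Proof:** Let $\nu(Y)$ be the sum of the Euclidean norms of the columns of $Y$. By duality it suffices to write each symmetric $S$ with $QSQ=0$ and $\|S\|_1=1$ as $Y+Y^T$, with $\nu(Y)\le C/\sqrt n$.

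By Lemma 3.5 there are $\beta>1/2$ and $\eta>0$ such that $\|Qv\|^2\ge\beta\|v\|^2$ whenever $v$ has at most $2\eta n$ nonzero entries. Let $\mathcal I$ index the columns of $S$ whose $1$-norm exceeds $1/(\eta n)$, and let $\mathcal J$ be its complement. Then $|\mathcal I|\le\eta n$. Let $S_0,S_1,S_2$ be the blocks $\mathcal{JJ}$, $\mathcal{JI}$, $\mathcal{II}$ of $S$, padded with zeros.

Let $Q_1$ project onto the vectors in the range of $Q$ that vanish on $\mathcal I$. Then $\|Q_1v\|$ is the minimum of $\|Q(v+v')\|$ over $v'$ supported on $\mathcal I$. As in (7), every $v$ supported on $\mathcal J$ therefore satisfies
$$\|Q_1v\|\ge\sqrt\beta\,\|v\|-C\|v\|_1/\sqrt n.\tag{13}$$
Since $S_0$ is symmetric and $Q_1S_0Q_1=Q_1SQ_1=0$, we get
$$\|S_0\|_F\ge\sqrt2\,\|Q_1S_0\|_F\ge\sqrt{2\beta}\,\|S_0\|_F-C/n.$$
Hence $\|S_0\|_F\le C/n$.

Let $T$ be $Q_{\cdot\,\mathcal I}Q_{\mathcal{II}}^{-1}$, padded with zero columns. Then $QT=T$, the $\mathcal{II}$ block of $T$ is the identity, and its $\mathcal{JI}$ block $T_1$ has $\|T_1\|\le2$. So $\nu(S_0)$ and $\nu(S_0T_1)$ are at most $C/\sqrt n$. The equation $Q_1ST=0$ reads $Q_1S_1=-Q_1S_0T_1$, and (13) gives $\nu(S_1)\le C/\sqrt n$. Finally, $T^TST=0$ reads $S_2=-T_1^TS_1-S_1^TT_1-T_1^TS_0T_1$. We may thus take
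$$Y=\tfrac12S_0+S_1-T_1^TS_1-\tfrac12T_1^TS_0T_1.\qquad\square$$

Let $U$ now be the interval symmetric about $0$ with $\mu(U)=1-\alpha$, and put $v(\alpha)=\int_Ux^2d\mu$. The function
$$\Phi(\alpha)=\kappa(2\alpha-\alpha^2)^2\,\frac{1-v(\alpha)}{v(\alpha)}$$
increases strictly and continuously from $0$ to $\infty$. Let $\alpha_*$ be the root of $\Phi(\alpha)=1$. Since $\kappa(3/4)>1$ and $v(1/2)<1/2$, we have $\alpha_*<1/2$.

**Theorem 4.2** *Let $p/n\to\alpha\in(0,1)$, and let $(\Lambda,X)$ consist of the $p$ eigenpairs of $\hat A$ whose eigenvalues have the largest moduli. Consider the system*
$$A=A^T,\qquad AX=X\Lambda,\qquad0\le A_{ij}\le1.$$

*(a) If $\alpha>\alpha_*$, then w.o.p. $\hat A$ is its only solution.*

*(b) If $\alpha<\alpha_*$, then w.o.p. it has a solution with all entries in $(0,1)$.*

**Proof:** In the sign model, $M=(2\hat A+I)/\sqrt n$ equals $J/\sqrt n+G$. By (F2), its unit Perron vector $u$ satisfies $\|u-\mathbf 1/\sqrt n\|\le C/\sqrt n$ w.o.p. Hence
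$$\tilde G=(I-uu^T)M(I-uu^T)+3uu^T$$
satisfies (2). It shares an eigenbasis with $\hat A$, and $Q=I-XX^T$ is of type $1_U$. By Lemma 3.2, $\tilde G\simeq G$.

Write $v=v(\alpha)$ and $\sigma=\sqrt{1/v-1}$, so that $\Phi(\alpha)=\kappa^2\sigma^2$. The function $b=(x1_U/v-x)/\sigma$ has norm one and is orthogonal to $1$ and $x$. Apply the symmetric case of Proposition 3.4, with $[s]=G$ and $B=(Q\tilde GQ/v-\tilde G)/\sigma$.

(a) Here $\sigma>1/\kappa$. Let $A$ be a solution and put $D=\hat A-A$. Then $QDQ=D$, and $g_{ij}D_{ij}=|D_{ij}|$ for $i\ne j$. It follows that $\langle B,D\rangle=\sigma\langle\tilde G,D\rangle$, and that
$$0\le\langle N',D\rangle=\big\langle\kappa^{-1}G-\sigma\tilde G+E',\,D\big\rangle\le-\frac{\sigma-\kappa^{-1}}{\sqrt n}\sum_{i\ne j}|D_{ij}|+2\varepsilon\sum_i\|D_i\|.$$
The rows of $D$ lie in the range of $Q$. By (7) and $|D_{ii}|\le\|D_i\|$, we have $\|D_i\|\le Cn^{-1/2}\sum_{j\ne i}|D_{ij}|$ for large $n$. For small $\varepsilon$ this forces $D=0$.

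(b) Here $\gamma=1-\kappa\sigma>0$. Put
$$D_0=Q\tilde GQ/v+\sigma QZQ,\qquad D_1=\sigma N+\gamma G-\gamma I/\sqrt n .$$
Then $QD_0Q=D_0$, and $\|D_1-D_0\|_{\rm row}\le C\varepsilon$ by Proposition 3.4(b). Since $\alpha<1/2$, Lemma 4.1 applies to $D_1-D_0$. For small $\varepsilon$ it yields a symmetric $D=QDQ$ with $\|D-D_1\|_{\max}<\gamma/\sqrt n$. Thus $g_{ij}D_{ij}>0$ for $i\ne j$, and $D_{ii}<0$. For small $\varepsilon'>0$, the matrix $\hat A-\varepsilon'D$ is the required solution. $\square$

**Remark 4.3** Above $\alpha_*$, a linear program recovers the graph exactly. Suppose that the space $\{D=QDQ\}$ were replaced by a uniformly random subspace of the same dimension, independent of $\hat A$. Wendel's theorem [22] would then put the transition at $(1-\alpha)^2=1/2$, that is, at $\alpha\approx0.293$. The leading eigenpairs thus need fewer equations than random linear measurements do.

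## 5 Numerical Values

The following values are evaluations of the formulas above, not simulations.

Table 1: The constants in Theorem 2.1

| $\alpha$ | 0.1 | 0.2 | 0.5 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| NIEP, $\kappa(\alpha)$ | 0.57 | 0.68 | 1.00 | 1.46 | 1.77 |
| SNIEP, $\kappa(2\alpha-\alpha^2)$ | 0.67 | 0.85 | 1.36 | 2.14 | 2.64 |

For Theorem 4.2 we find $\Phi(0.20)\approx0.83$, $\Phi(0.22)\approx1.04$ and $\alpha_*\approx0.216$.
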